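\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Nv}{\vec{\mathcal N}}
\newcommand{\Nx}{\mathcal N_\chi}
\newcommand{\Ny}{\mathcal N_\Upsilon}
\newcommand{\E}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of a Frequency-Domain Stability Test for GFORE and PCI Reset Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reset controllers are designed from frequency responses, and it is desirable to certify their stability from the same data. A theorem of Dastjerdi, Astolfi and HosseinNia states that a loop with a stable base linear system is uniformly bounded-input bounded-state (UBIBS) stable if its Nyquist Stability Vector (NSV) is of Type I or of Type II. It is stated for the Generalized First Order Reset Element (GFORE) and the Proportional Clegg Integrator (PCI), with reset factor in $(-1,1)$, and its proof rests on the theory of the $H_\beta$ condition. This paper gives a short, self-contained proof which needs only Fourier inversion and variation of constants. For the GFORE the theorem is obtained in full. For the PCI the original statement is false, as an explicit unstable loop shows, and the theorem is proved with the corrected NSV of Hosseini and HosseinNia.
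\end{abstract}

\section{Introduction}\label{sec:1}

A reset controller is a linear filter whose state is reduced whenever the tracking error vanishes. The idea goes back to Clegg \cite{clegg} and to Horowitz and Rosenbaum \cite{horowitz}, and it is now used in precision motion control to obtain less phase lag than linear filters allow \cite{saikumar}. Resets can, however, destabilize a stable linear loop. Stability has therefore been studied by means of Lyapunov functions \cite{beker,nesic}, passivity \cite{carrasco} and sector conditions \cite{vanloon}; see also \cite{banos}.

The $H_\beta$ condition of Beker, Hollot, Chait and Han \cite{beker} asks for a strictly positive real (SPR) member of a family of closed-loop transfer functions. Dastjerdi, Astolfi and HosseinNia \cite[Theorem 1]{source} turned it into a graphical test for UBIBS stability, based on a plane curve called the NSV. Their proof selects the member of the family by a case analysis on angles, examines its limits at zero and at infinite frequency, and checks controllability and observability. It then invokes the $H_\beta$ theorem, which depends on the Kalman--Yakubovich--Popov (KYP) lemma, and finally adapts a separate argument of \cite{beker} to pass from quadratic stability to UBIBS stability. The extensions \cite{journal,hosseini} take the same route and establish UBIBS stability for Bohl inputs. Hosseini and HosseinNia \cite{hosseini} also point out that the earlier analysis is not valid for reset elements with a feedthrough term, such as the PCI, and they derive the correct NSV for that case.

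The proof presented here estimates the sizes of the resets directly. It uses no Lyapunov function, no KYP lemma, no frequency limits, no controllability or observability, and no earlier result on reset systems. For the GFORE it gives \cite[Theorem 1]{source} in full. For the PCI that statement cannot be proved, because it is false; we give a counterexample and prove the same statement with the NSV of \cite{hosseini}.

Several ingredients are borrowed. The linear combination of the reset state and the plant output comes from \cite{beker}, where the smallness of closely spaced resets is also exploited. The reading of Types I and II as half-plane conditions is from \cite{source}. The description of resets as impulses acting on the base linear system is developed in \cite{buitenhuis} and in the works cited there. Positive definite kernels and exponential weights are classical tools, associated with Popov and with Sandberg and Zames; see \cite{gls,desoer}. Our contribution to the proof is their combination in Steps 2--4 below.

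Section \ref{sec:2} fixes the model. Section \ref{sec:3} contains the test and its proof. Two examples with a PCI, one of which is the counterexample, are worked out in Section \ref{sec:4}, and Section \ref{sec:5} concludes.

\section{Problem Formulation}\label{sec:2}

We consider the single-input single-output loop of \cite{source}. The plant and the linear controller together have the strictly proper transfer function $\mathcal L(s)$ and the realization
\[
\dot\zeta=A\zeta+Bu_r+B_dd,\qquad y=C\zeta .
\]
The reference $r$ and the disturbance $d$ are bounded measurable functions, and $e=r-y$. The reset element is
\[
\begin{cases}
\dot x_r=A_rx_r+e & \text{between resets},\\
x_r(t^+)=\gamma x_r(t) & \text{at a reset, where } e(t)=0,\\
u_r=\omega_rx_r+D_re,
\end{cases}
\]
with $\omega_r>0$ and $-1<\gamma<1$. The GFORE has $(A_r,D_r)=(-\omega_r,0)$ and the PCI has $(A_r,D_r)=(0,1)$. We write
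\[
F(s)=\frac{\omega_r}{s-A_r},\qquad C_R=F+D_r,\qquad L=\mathcal L\,C_R .
\]
Let $x=[x_r\ \ \zeta^T]^T$, $B_0=[1\ \ 0]^T$, $\bar C=[0\ \ C]$, and
\[
\bar A=\begin{bmatrix}A_r&-C\\ \omega_rB&A-D_rBC\end{bmatrix},\qquad
w=\begin{bmatrix}r\\ D_rBr+B_dd\end{bmatrix}.
\]
If $0\le t_1<t_2<\cdots$ are the reset instants, the closed loop reads
\begin{equation}\label{eq:sys}
\begin{cases}
\dot x=\bar Ax+w\quad\text{between resets},\\
x(t_k^+)=x(t_k)-(1-\gamma)\,x_r(t_k)B_0,\\
y=\bar Cx,
\end{cases}
\end{equation}
and the reset law gives $y(t_k)=r(t_k)$.

As usual, a solution is defined on an interval $[0,T_*)$, $T_*\le\infty$, is left-continuous, is absolutely continuous between resets, and has finitely many resets in each compact subinterval. No dwell time is assumed, and a reset need not occur at every zero of $e$, so that time regularization is covered. Existence and uniqueness of solutions are separate questions, which are not treated in \cite{source} or here.

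The system is \emph{UBIBS stable} if for every $a>0$ there is $b>0$ such that every solution with $|x(0)|,\|r\|_\infty,\|d\|_\infty\le a$ satisfies $|x(t)|\le b$ wherever it is defined. Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the supremum norm. The base linear system is \emph{stable} if $\bar A$ is Hurwitz.

\section{Frequency-Domain Stability Analysis}\label{sec:3}

In the definitions below, $\omega$ ranges over the positive frequencies for which $j\omega$ is not a pole of $\mathcal L$, transfer functions are evaluated at $j\omega$, and $L^*$ is the complex conjugate of $L$.

\begin{definition}[\cite{source,hosseini}]\label{D1}
The NSV is $\Nv=[\Nx\ \ \Ny]^T$, where
\begin{align*}
\Nx&=\Re\big(F\mathcal L\,(1+L^*)\big),\\
\Ny&=\Re\big(F(1+D_r\mathcal L)(1+L^*)\big).
\end{align*}
\end{definition}

\begin{remark}\label{R1}
For the GFORE, Definition \ref{D1} reduces to
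\begin{equation}\label{eq:old}
\Big[\,|L+\tfrac12|^2-\tfrac14\qquad \Re(L^*C_R)+\Re(C_R)\,\Big]^T,
\end{equation}
which is the vector of \cite{source}.\footnote{The term $\Re(L^*C_R)$ is printed as $\Re(L\cdot C_R)$ in \cite[Definition 1]{source}. Equation (12) of \cite{source} and Definition 2 of \cite{journal} show that this scalar product is meant.} In \cite{source} the vector \eqref{eq:old} is used for the PCI too. Section \ref{sec:4a} shows that this is not admissible.
\end{remark}

Let $\mathcal I_i$ be the set of frequencies at which $\Nv$ lies in the $i$th open quadrant.

\begin{definition}[\cite{source}]\label{D2}
The system is of \emph{Type I} if
\begin{enumerate}[(1)]
\item $\Ny>0$ wherever $\Nx=0$;
\item $\Nx>0$ wherever $\Ny=0$;
\item at least one of the following holds:
\begin{enumerate}[(a)]
\item $\Ny\ge0$ for all $\omega$;
\item $\Nx\ge0$ for all $\omega$;
\item $\mathcal I_3=\varnothing$ and $\delta_1<\Psi_1$, where
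\[
\delta_1=\sup_{\mathcal I_4}|\Ny/\Nx|,\qquad \Psi_1=\inf_{\mathcal I_2}|\Ny/\Nx| .
\]
\end{enumerate}
\end{enumerate}
Here $\sup\varnothing=0$, $\inf\varnothing=\infty$, and the extrema need not be attained.
\end{definition}

\begin{definition}[\cite{source}]\label{D3}
The system is of \emph{Type II} if $\mathcal L$ has no pole at the origin and the mirror image $[-\Nx\ \ \Ny]^T$ satisfies the conditions of Definition \ref{D2} in place of $\Nv$.
\end{definition}

\begin{theorem}\label{T1}
Consider the reset control system of Section \ref{sec:2}, with a GFORE or a PCI and $-1<\gamma<1$. Suppose that
\begin{itemize}
\item the base linear system is stable;
\item the system is of Type I or of Type II, with the NSV of Definition \ref{D1}.
\end{itemize}
Then it is UBIBS stable. More precisely, there is a constant $K$ such that every solution satisfies
\[
|x(t)|\le K\big(|x(0)|+\|r\|_\infty+\|d\|_\infty\big).
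\]
\end{theorem}

The further assumption of \cite{source}, that the open loop has no pole-zero cancellation, is not needed.

\begin{IEEEproof}
The proof has four steps. The last three concern a solution of size one whose initial state and inputs are small, and they show that no such solution exists.
\begin{itemize}
\item Step 1: The hypotheses yield a positive semidefinite kernel.
\item Step 2: Small resets add up to little, however many there are.
\item Step 3: By Steps 1 and 2, every reset is small.
\item Step 4: By Steps 2 and 3, the state is small.
\end{itemize}

\emph{Step 1.} Let
\[
X=\omega_rB_0^T(sI-\bar A)^{-1}B_0,\qquad Y=\bar C(sI-\bar A)^{-1}B_0 .
\]
The two block rows of $\bar A$ give $X=F(1-Y)$ and $Y=\mathcal L(X-D_rY)$. Hence $Y=F\mathcal L/(1+L)$ and $X=F(1+D_r\mathcal L)/(1+L)$, so that
\begin{equation}\label{eq:nsv}
\Nv=|1+L|^2\,[\Re Y\ \ \Re X]^T .
\end{equation}
Since $\bar A$ is Hurwitz, $\E^{\bar A|t|}$ has the integrable Fourier transform $2\Re(j\omega I-\bar A)^{-1}=-2\bar A(\omega^2I+\bar A^2)^{-1}$, the real part being taken entrywise. By Fourier inversion,
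\begin{equation}\label{eq:fourier}
\E^{\bar A|t|}=\frac1\pi\int_{\mathbb R}\Re\big[(j\omega I-\bar A)^{-1}\big]\,\E^{j\omega t}\,d\omega .
\end{equation}

We claim that, for some $\beta\in\mathbb R$,
\begin{equation}\label{eq:half}
\Ny+\beta\Nx\ge0\quad\text{for all }\omega .
\end{equation}
Let the system be of Type I. In case (a) take $\beta=0$. In case (c) take $\beta=\delta_1$. Then \eqref{eq:half} holds on $\mathcal I_4$ by the definition of $\delta_1$, and on $\mathcal I_2$ because $\delta_1<\Psi_1$. At all other frequencies both components of $\Nv$ are nonnegative. In case (b), \eqref{eq:fourier} at $t=0$ gives $\int_{\mathbb R}\Re Y\,d\omega=\pi\bar CB_0=0$. This forces $\Nx\equiv0$, and Condition (1) puts us in case (a). For Type II, apply the same reasoning to the mirror image and change the sign of $\beta$.

Put $C_0=B_0^T+(\beta/\omega_r)\bar C$ and $h(t)=C_0\E^{\bar A|t|}B_0$, so that $h(0)=1$. By \eqref{eq:nsv}, \eqref{eq:half} and continuity, the even function $\Re(X+\beta Y)$ of $\omega$ is nonnegative. Thus, for all real $p_1,\dots,p_n$ and $t_1,\dots,t_n$, \eqref{eq:fourier} gives
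\begin{multline}\label{eq:psd}
\sum_{k\le n}p_k^2+2\sum_{i<k\le n}h(t_k-t_i)\,p_ip_k\\
=\frac1{\pi\omega_r}\int_{\mathbb R}\Re(X+\beta Y)\Big|\sum_{k\le n}p_k\E^{j\omega t_k}\Big|^2d\omega\ \ge\ 0 .
\end{multline}

\emph{Normalization.} We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the system. We shall show that
\begin{equation}\label{eq:goal}
\sup_{[0,T]}|x|\ \lesssim\ |x(0)|+\sup_{[0,T]}|w|+\sup_{t_k<T}|y(t_k)|
\end{equation}
whenever $x$ satisfies \eqref{eq:sys} on $[0,T]$, for any bounded measurable $w$ and any finite set of reset instants in $[0,T)$. Since $y(t_k)=r(t_k)$ in the closed loop, this proves the theorem.

By scaling $x$ and $w$, we may assume that $\sup_{[0,T]}|x|=1$. If the right-hand side of \eqref{eq:goal} exceeds $1$, there is nothing to prove. Otherwise let $\eps\in(0,1]$ be any upper bound for it. It suffices to show that $1\lesssim\eps$.

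Let $q_k=x_r(t_k)$, and fix $\lambda>0$ with $\|\E^{\bar At}\|\lesssim\E^{-\lambda t}$ for $t\ge0$. Variation of constants gives
\begin{multline}\label{eq:voc}
x(t)+(1-\gamma)\sum_{t_k<t}q_k\,\E^{\bar A(t-t_k)}B_0\\
=\E^{\bar At}x(0)+\int_0^t\E^{\bar A(t-\tau)}w(\tau)\,d\tau .
\end{multline}

\emph{Step 2.} For all $\eta\ge\eps$, $\alpha>0$ and $t\le T$,
\begin{equation}\label{eq:small}
\sum_{t_k<t,\ |q_k|\le\eta^2}\E^{-\alpha(t-t_k)}|q_k|\ \lesssim\ \eta^2+\frac\eta\alpha .
\end{equation}
To see this, let $J\subset[0,T)$ be an interval of length at most $\eta$, and let $t_i$ be the first reset instant in $J$ with $|q_i|\le\eta^2$, if there is one. The output $y$ does not jump, $|\dot y|\lesssim1$, and $|y(t_i)|\le\eps\le\eta$. Therefore $|y|\lesssim\eta$ on $J$. Between resets $|x_r|$ grows at a rate of at most $|y|+|w|$, because $A_r\le0$. The $k$th reset lowers it by $(1-|\gamma|)|q_k|$. As $|x_r|$ cannot become negative,
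\[
(1-|\gamma|)\sum_{t_k\in J,\ k\ge i}|q_k|\le|q_i|+\int_J\big(|y|+|w|\big)\lesssim\eta^2 .
\]
Now cut $[0,t)$ into such intervals, going back from $t$ in steps of length $\eta$. The sum in \eqref{eq:small} is then at most a constant times $\eta^2\sum_{m\ge0}\E^{-\alpha m\eta}\le\eta^2+\eta/\alpha$.

\emph{Step 3.} The function $\E^{\eps t}x(t)$ satisfies \eqref{eq:sys} with the input $\E^{\eps t}(w+\eps x)$, whose norm is at most $2\eps\E^{\eps t}$. Its first component at $t_k$ is $p_k=\E^{\eps t_k}q_k$. Write \eqref{eq:voc} for this function at $t=t_k$ and multiply by $C_0$. Since $C_0x(t_k)=q_k+(\beta/\omega_r)y(t_k)$ and $|y(t_k)|\le\eps$, we obtain
\[
p_k+(1-\gamma)\sum_{i<k}h(t_k-t_i)\,p_i=f_k,\qquad |f_k|\lesssim\eps\,\E^{\eps t_k}.
\]
Multiply by $p_k$ and sum over $k\le n$. By \eqref{eq:psd},
\[
\frac{1+\gamma}2\sum_{k\le n}p_k^2\le\sum_{k\le n}f_kp_k .
\]
Hence there is a constant $c\ge1$ such that, for every $n$,
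\[
\sum_{k\le n}\E^{2\eps t_k}\big(q_k^2-c\eps|q_k|\big)\le0 .
\]
Only the terms with $|q_k|\le c\eps$ can be negative. Isolating the last term, we find
\[
q_n^2\le c\eps|q_n|+c\eps\sum_{k<n,\ |q_k|\le c\eps}\E^{-2\eps(t_n-t_k)}|q_k| .
\]
By \eqref{eq:small} with $\eta=\sqrt{c\eps}$ and $\alpha=2\eps$, the last sum is $\lesssim\eps^{-1/2}$. Since $|q_n|\le1$, it follows that $q_n^2\lesssim\eps^{1/2}$ for every $n$.

\emph{Step 4.} By Step 3, all the resets satisfy $|q_k|\le\eta^2$ with $\eta=c'\eps^{1/8}$, for a constant $c'\ge1$. Then \eqref{eq:voc}, and \eqref{eq:small} with $\alpha=\lambda$, give
\[
|x(t)|\lesssim\eps+\sum_{t_k<t}\E^{-\lambda(t-t_k)}|q_k|\lesssim\eps^{1/8},\qquad 0\le t\le T .
\]
The supremum of the left-hand side is $1$. Thus $1\lesssim\eps$, as required.
\end{IEEEproof}

\begin{remark}\label{R2}
The type of the system enters only through the non-strict inequality \eqref{eq:half}, so Theorem \ref{T1} holds with \eqref{eq:half} as its second hypothesis. The margin which the SPR property would provide comes instead from $|\gamma|<1$ and from the stability of $\bar A$. This is why no limits at $\omega=0$ and $\omega=\infty$ have to be examined.
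\end{remark}

\begin{remark}\label{R3}
Under the same hypotheses the effect of the initial state decays exponentially. Let $K_0$ be the constant in \eqref{eq:goal} and $\sigma=1/(2K_0)$. Apply \eqref{eq:goal} to $\E^{\sigma t}x(t)$, whose input is $\E^{\sigma t}(w+\sigma x)$, and absorb the term containing $\sigma x$ in the left-hand side. The result is
\[
|x(t)|\le2K_0\big(\E^{-\sigma t}|x(0)|+\|w\|_\infty+\|r\|_\infty\big).
\]
\end{remark}

\section{Illustrative Examples}\label{sec:4}

For the GFORE the test is unchanged, and an application to a positioning stage can be found in \cite{source}. Both examples below therefore concern the PCI.

\subsection{An unstable loop which passes the original test}\label{sec:4a}

Take a PCI with $\omega_r=2$ and $\gamma=0$, and let
\[
\mathcal L(s)=\frac{1-2s}{s^2+5s+7}.
\]
The open loop $L=(s+2)(1-2s)/\big(s(s^2+5s+7)\big)$ has no pole-zero cancellation. The minimal realization
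\[
A=\begin{bmatrix}-5&1\\-7&0\end{bmatrix},\quad B=\begin{bmatrix}-2\\1\end{bmatrix},\quad C=[1\ \ 0]
\]
gives
\[
\bar A=\begin{bmatrix}0&-1&0\\-4&-3&1\\2&-8&0\end{bmatrix},
\]
with characteristic polynomial $(s+1)(s^2+2s+2)$. So the base linear system is stable. The second component of \eqref{eq:old} is
\[
1+|C_R|^2\,\Re\mathcal L=\frac{\omega^6+12\omega^2+28}{\omega^2(\omega^4+11\omega^2+49)}>0 .
\]
With respect to \eqref{eq:old} the system is thus both of Type I and of Type II, and all the hypotheses of \cite[Theorem 1]{source} hold.

Now let $r=d=0$ and $x(0)=[0\ \ 0\ \ 1]^T$. Differentiation shows that the flow from this state is
\[
x(t)=\E^{-t}\begin{bmatrix}\cos t-1\\ \cos t+\sin t-1\\ 7\cos t+\sin t-6\end{bmatrix}.
\]
The output is the second component. It is positive on $(0,\pi/2)$ and crosses zero at $\pi/2$, where $x=\E^{-\pi/2}[-1\ \ 0\ \ {-5}]^T$. The reset maps this state to $-5\E^{-\pi/2}x(0)$. By homogeneity the resets occur at $t_k=k\pi/2$, and
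\[
x(t_k^+)=\big(-5\E^{-\pi/2}\big)^k\,x(0).
\]
Since $\E^{\pi/2}<4.82<5$, the solution is unbounded. The PCI case of \cite[Theorem 1]{source} is therefore false as stated.

The error lies in equation (11) of \cite{source}, which represents the $H_\beta$ transfer function only if $D_r=0$. The NSV of Definition \ref{D1} does reject this loop. It is a positive multiple of $[\,2\omega^4-11\omega^2+2\ \ \ 16-14\omega^2\,]^T$, and Condition (1) of Definition \ref{D2} fails at $\omega^2=(11+\sqrt{105})/4$.

\subsection{A mass-spring-damper system}\label{sec:4b}

Take a PCI with $\omega_r=1$ and let $\mathcal L(s)=1/(s^2+s+1)$, with a minimal realization. The characteristic polynomial $\Delta=s^3+s^2+2s+1$ is Hurwitz, and
\[
\Re Y=\frac{1-\omega^2}{|\Delta(j\omega)|^2},\qquad \Re X=\frac{2-\omega^2}{|\Delta(j\omega)|^2}.
\]
By \eqref{eq:nsv}, the NSV passes through the first, second and third quadrants, in this order. The ratio $|\Ny/\Nx|$ exceeds $2$ in the first quadrant and is less than $1$ in the third. The system is of Type II, and by Theorem \ref{T1} it is UBIBS stable for every $\gamma\in(-1,1)$.

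The $H_\beta$ condition cannot give this conclusion. Both $\omega^2\Re X$ and $\omega^2\Re Y$ tend to zero as $\omega\to\infty$, so no linear combination of $X$ and $Y$ is SPR \cite[Lemma 6.1]{khalil}. Accordingly, \cite[Theorem 2]{hosseini} covers the PCI only when $\mathcal L$ has relative degree one.

\section{Conclusion}\label{sec:5}

For loops with a stable base linear system and $|\gamma|<1$, the NSV test for UBIBS stability has been derived from two facts: the frequency condition makes a kernel positive semidefinite, and small resets add up to little. This proves the theorem of \cite{source} for the GFORE. For the PCI the original statement has been disproved, and the statement with the NSV of \cite{hosseini} has been proved for every strictly proper linear part. The proof uses the fact that the same signal drives and triggers the reset element, so loops with a shaping filter in the reset line are not covered.

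\end{document}
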